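# Complete Souslin Type Structures Are Terminal If and Only If They Are Closed under Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** A type structure is *complete* if it contains every conditional belief about types, and *terminal* if it generates every hierarchy of conditional beliefs. Friedenberg (2010) and De Vito (2023) derive terminality from completeness under compactness and continuity. These hypotheses are not necessary, and sometimes they cannot be met. We give a necessary and sufficient condition. Suppose that the space of primitive uncertainty and the type sets are metrizable Souslin spaces, and that there are countably many Borel conditioning events. Then a complete type structure is terminal if and only if it is closed under Bayesian updating on public announcements. The reason is that, in any such complete structure, every hierarchy is the posterior of some type after an announcement about finite-order beliefs. If the space of primitive uncertainty is finite and any two conditioning events of a player are nested or disjoint, a single announcement makes the structure terminal. The characterization fails for coanalytic type sets.

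**Keywords:** Conditional Probability Systems, Type Structures, Completeness, Terminality, Public Announcements.

## 1 Introduction

The epistemic analysis of sequential games rests on assumptions about hierarchies of conditional beliefs: what a player would believe after each observation, what she would believe about her co-player's conditional beliefs, and so on (Battigalli and Siniscalchi 1999). These hierarchies are usually described through a type structure. Since a type structure may leave some hierarchies out, the analyst needs a way to certify that it imposes no hidden restriction.

The customary requirement is *completeness* (Brandenburger 2003): every conditional belief about the primitive uncertainty and the co-player's types is held by some type. It enters, for instance, the foundation for forward induction in Battigalli and Siniscalchi (2002). The property that rules out hidden restrictions, however, is *terminality*: every hierarchy is generated by some type. The difference matters for behavior. Friedenberg and Keisler (2021) exhibit a finite game and a complete structure in which no state satisfies rationality and common belief of rationality, because the required hierarchies are missing.

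What exactly must be added to completeness to obtain terminality? We show that the structure must leave room for learning. Suppose that an event about the players' types is publicly announced. Each player conditions on it, believes that her co-player does so, and so on. Call a structure *closed under updating* if the resulting beliefs are again held by some of its types. Like completeness, this property can be stated without mentioning hierarchies or other type structures.

Assume that the space of primitive uncertainty is Souslin and that there are countably many Borel conditioning events. Our results (Theorems 1 and 2) say that, for every complete Souslin type structure:

(i) every hierarchy is the posterior of some type after an announcement, and the type can be chosen to agree with that hierarchy, before the announcement, up to any prescribed finite order;

(ii) the structure is terminal if and only if it is closed under updating;

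(iii) if the space of primitive uncertainty is finite and any two conditioning events of a player are nested or disjoint, as in finite games with perfect recall and no chance moves, then one announcement about fourth-order beliefs makes the structure terminal.

It follows that the canonical structure is, up to isomorphism, the only non-redundant Souslin structure that is complete and closed under updating.

The closest results are due to Friedenberg (2010), for ordinary probabilities, and De Vito (2023), for conditional beliefs. They prove that a complete Souslin structure generates all finite-order beliefs, and that a complete, compact and continuous structure is terminal. De Vito observes that the second result can be vacuous: if the space of primitive uncertainty is not compact, or the conditioning events are not clopen, there may be no structure that meets its hypotheses. Statement (i) draws an infinite-order conclusion from the hypotheses of the first result. Statement (ii) replaces the second with a characterization that is never vacuous. Both apply to ordinary probabilities as a special case.

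Our proof does not obtain a hierarchy as a limit of its finite-order approximations. To a target hierarchy and a tree on the natural numbers we attach a perturbed hierarchy. By completeness, the structure generates the perturbed hierarchy whenever the tree is well-founded. The trees for which it does so form an analytic set, while the well-founded trees do not. So the structure also generates the perturbed hierarchy of some tree with an infinite branch, and announcing this branch removes the perturbation. The passage from well-founded to ill-founded objects is the classical overspill argument of descriptive set theory (see, e.g., Harrison 1968). The Souslin hypothesis is essential: statement (ii) is false for coanalytic type sets (Proposition 2).

## 2 Preliminaries

All topological spaces are separable and metrizable. We write $\Sigma_X$ for the Borel $\sigma$-algebra of $X$, and $\Delta(X)$ for the space of Borel probability measures with the weak topology. The Borel $\sigma$-algebra of $\Delta(X)$ is generated by the maps $\mu\mapsto\mu(G)$, $G\in\Sigma_X$. Measures are extended to universally measurable sets by completion.

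A **Souslin space** is a continuous image of a Polish space. Equivalently, it is homeomorphic to an analytic subset of a Polish space. Complements of analytic sets in Polish spaces are **coanalytic**.

Let $\mathbb N:=\{0,1,\dots\}$, and let $\mathrm{Seq}$ be the set of finite sequences in $\mathbb N$, including the empty sequence $\emptyset$. A **tree** is a subset of $\mathrm{Seq}$ closed under initial segments. The trees form a closed subset $\mathrm{Tr}$ of $\{0,1\}^{\mathrm{Seq}}$. A **branch** of a tree $\tau$ is a sequence $b\in\mathbb N^{\mathbb N}$ whose initial segments $b|k$ all belong to $\tau$. A tree without branches is **well-founded**.

We use three classical facts.

**Fact 1** (Cohn 2013, Chapter 8). *Under a Borel map between Souslin spaces, images and preimages of Souslin sets are Souslin. A Borel bijection between Souslin spaces has a Borel inverse. Souslin sets are universally measurable.*

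**Fact 2** (Kechris 1995, Theorem 29.26). *If $X,Y$ are Polish and $C\subseteq X\times Y$ is analytic, with sections $C_x$, then $\{(\mu,x)\in\Delta(Y)\times X:\mu(C_x)>p\}$ is analytic for every $p$. Consequently, so is $\{(\mu,x):\mu(C_x)=1\}$.*

**Fact 3** (Kechris 1995, Theorems 14.11 and 27.1). *The set of well-founded trees is not an analytic subset of $\mathrm{Tr}$.*

## 3 Conditional probability systems

Fix a Souslin space $S$ and a non-empty countable family $\mathcal B$ of non-empty Borel subsets of $S$, called **conditioning events**.

**Definition 1.** A **conditional probability system** (**CPS**) on $S\times Y$ is an array $\mu=(\mu(\cdot|B))_{B\in\mathcal B}\in\Delta(S\times Y)^{\mathcal B}$ such that $\mu(B\times Y|B)=1$ for every $B\in\mathcal B$, and
$$\mu(G|C)=\mu(G|B)\,\mu(B\times Y|C)$$
whenever $B\subseteq C$ are in $\mathcal B$ and $G\subseteq B\times Y$ is Borel.

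The displayed condition is the **chain rule**. The set of CPSs, with the topology inherited from $\Delta(S\times Y)^{\mathcal B}$, is denoted by $\Delta^{\mathcal B}(S\times Y)$. For a Borel map $f:Y\to Y'$, let $f_*\mu$ be the array of image measures under $(\mathrm{Id}_S,f)$. It is again a CPS. So is $(\mu(\cdot|B)\otimes\pi)_{B\in\mathcal B}$, for any probability measure $\pi$ on a further space.

**Lemma 1** (De Vito 2023, Lemma 3). *If $f:Y\to Y'$ is a Borel surjection between Souslin spaces, then $f_*$ maps $\Delta^{\mathcal B}(S\times Y)$ onto $\Delta^{\mathcal B}(S\times Y')$.*

For a Borel set $F\subseteq Y$, the **update** of $\mu$ on $F$ is
$$\mu^F(G|B):=\begin{cases}\dfrac{\mu(G\cap(S\times F)|B)}{\mu(S\times F|B)}&\text{if }\mu(S\times F|B)>0,\\[2mm] \mu(G|B)&\text{otherwise.}\end{cases}$$

**Lemma 2.** *The array $\mu^F$ is a CPS, and the map $\mu\mapsto\mu^F$ is Borel.*

*Proof.* Only the chain rule needs an argument. Let $B\subseteq C$ and $G\subseteq B\times Y$. The chain rule for $\mu$ gives
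$$\mu(G\cap(S\times F)|C)=\mu(G\cap(S\times F)|B)\,\mu(B\times Y|C),$$
$$\mu(B\times F|C)=\mu(S\times F|B)\,\mu(B\times Y|C).$$
If $\mu(S\times F|B)$ and $\mu(S\times F|C)$ are both positive, these identities yield the chain rule for $\mu^F$. If both vanish, neither measure changes. If exactly one vanishes, the second identity gives $\mu^F(B\times Y|C)=0$, so both sides of the chain rule are zero. ∎

## 4 Type structures and hierarchies of conditional beliefs

There are two players, and $j$ denotes the co-player of $i\in\{1,2\}$. We maintain the following assumptions:

- the **space of primitive uncertainty** $S$ is Souslin;
- each player $i$ has a non-empty countable family $\mathcal B_i$ of conditioning events.

Given a pair of sets $T_1,T_2$, we write $T$ for their disjoint union. We treat a pair of maps $f_i:T_i\to T_i'$ as a single map $f:T\to T'$.

### 4.1 Type structures

**Definition 2.** A **type structure** $\mathcal T=(T_i,\beta_i)_{i=1,2}$ consists of non-empty **type sets** $T_i$ and Borel **belief maps** $\beta_i:T_i\to\Delta^{\mathcal B_i}(S\times T_j)$. It is **Souslin** if the type sets are Souslin, **continuous** if the belief maps are continuous, and **complete** if the belief maps are surjective.

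A **type morphism** from $\mathcal T$ to $\mathcal T'$ is a pair of Borel maps $f_i:T_i\to T'_i$ such that $\beta_i'(f_i(t))=(f_j)_*\beta_i(t)$ for all $t\in T_i$. An **isomorphism** is a bijective type morphism with a Borel inverse.

Fix positive weights $(\omega_{i,B})_{B\in\mathcal B_i}$ that sum to one for each $i$. Every type structure carries a Markov kernel on $T$, given by
$$P(t,G):=\sum_{B\in\mathcal B_i}\omega_{i,B}\,\beta_i(t)(S\times(G\cap T_j)|B),\qquad t\in T_i .$$
We use the letter $P$ for all structures, and write $P^k$ for the $k$-step kernel, with $P^0(t,\cdot)=\delta_t$. A type morphism $f$ satisfies $P^k(f(t),G)=P^k(t,f^{-1}(G))$.

Suppose that $Y\subseteq T$ is non-empty and universally measurable, and that $P(t,Y)=1$ for all $t\in Y$. Restricting beliefs to $Y$ then gives a **substructure**, whose inclusion in $\mathcal T$ is a type morphism.

### 4.2 The canonical structure and terminality

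Let $H_i^0$ be a singleton. An $(r+1)$-th order belief of player $i$ is an element of $\Delta^{\mathcal B_i}(S\times H_j^r)$. The set $H_i^{r+1}$ consists of the tuples of beliefs of orders $1,\dots,r+1$ in which each belief is the marginal of the next. The set $H_i$ of **hierarchies** consists of the infinite sequences whose initial segments lie in these sets. We write $y^r\in H_i^r$ for the first $r$ orders of $y\in H_i$.

The spaces $H_i$ are Souslin, and they are compact if $S$ is compact and the conditioning events are clopen. There is a homeomorphism
$$\beta_i^{\mathrm c}:H_i\to\Delta^{\mathcal B_i}(S\times H_j)$$
such that the marginal of $\beta_i^{\mathrm c}(y)$ on $S\times H_j^r$ is the $(r+1)$-th order belief of $y$ (De Vito 2023, Remark 2 and Proposition 1). The **canonical structure** is $\mathcal T^{\mathrm c}:=(H_i,\beta_i^{\mathrm c})_{i=1,2}$.

Every type structure has a Borel **hierarchy map** $h:T\to H$. It is defined recursively: the $(r+1)$-th order belief of $t\in T_i$ is the image of $\beta_i(t)$ under $t'\mapsto h(t')^r$. By induction on $r$, type morphisms preserve hierarchies, and the hierarchy map of $\mathcal T^{\mathrm c}$ is the identity. Moreover, $h$ is a type morphism into $\mathcal T^{\mathrm c}$, because $\beta_i^{\mathrm c}(h(t))$ and $h_*\beta_i(t)$ have the same marginal on every $S\times H_j^r$.

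**Definition 3.** A type structure is **terminal** if $h(T)=H$. It is **finitely terminal** if $\{h(t)^r:t\in T_i\}=H_i^r$ for all $i$ and $r$.

These are equivalent to the definitions in De Vito (2023), by Proposition 2 of that paper. We use completeness only through the next lemma.

**Lemma 3.** *Let $\mathcal T$ be Souslin and complete, and put $A_i:=h(T_i)$. Then $A_i$ is Souslin and, for every $y\in H_i$,*
$$\beta_i^{\mathrm c}(y)(S\times A_j|B)=1\ \text{ for all }B\in\mathcal B_i\quad\Longrightarrow\quad y\in A_i.\tag{4.1}$$

*Proof.* The first claim follows from Fact 1. Under the premise of (4.1), $\beta_i^{\mathrm c}(y)$ is a CPS on $S\times A_j$. By Lemma 1 it equals $h_*\mu$ for a CPS $\mu$ on $S\times T_j$. By completeness, $\mu=\beta_i(t)$ for some $t$. Then $\beta_i^{\mathrm c}(h(t))=\beta_i^{\mathrm c}(y)$, so $y=h(t)$. ∎

Finally, we recall how a structure determines the events that describe beliefs (cf. Mertens and Zamir 1985; Heifetz and Samet 1998). Let $(\mathcal G_1,\mathcal G_2)$ be the smallest pair of $\sigma$-algebras $\mathcal G_i\subseteq\Sigma_{T_i}$ such that $t\mapsto\beta_i(t)(G|B)$ is $\mathcal G_i$-measurable for all $G\in\Sigma_S\otimes\mathcal G_j$ and $B\in\mathcal B_i$. Then
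$$\mathcal G_i=h_i^{-1}(\Sigma_{H_i}).\tag{4.2}$$
Indeed, the pair on the right has the defining property because $h$ is a type morphism. Conversely, each map $t\mapsto h_i(t)^r$ is $\mathcal G_i$-measurable, by induction on $r$. The structure is **non-redundant** if each $\mathcal G_i$ separates points, that is, if $h$ is injective.

## 5 Public announcements

An **announcement** in $\mathcal T$ is a pair $E$ of Borel sets $E_i\subseteq T_i$. It is the public statement that the type of each player $i$ lies in $E_i$. It has **order** $r$ if its indicator is a Borel function of $h(t)^r$.

The **updated structure** $\mathcal T^E$ has the same type sets as $\mathcal T$, and belief maps
$$\beta_i^E(t):=\beta_i(t)^{E_j}.$$
By Lemma 2 it is a type structure. We write $h^E$ for its hierarchy map, so $h^E(t)$ is the posterior hierarchy of type $t$. For an announcement $D$ in $\mathcal T^{\mathrm c}$, we denote the posterior hierarchy of $y$ by $U^D(y)$. This operation adapts to CPSs the public announcements of Plaza (1989), in the probabilistic form of Kooi (2003).

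An announcement may be false, or it may have probability zero for some player. The following notion excludes both possibilities at every order. Put $C_i^0(E):=E_i$ and
$$C_i^{r+1}(E):=\{t\in E_i:\ \beta_i(t)(S\times E_j|B)>0\text{ and }\beta_i^E(t)(S\times C_j^r(E)|B)=1\text{ for all }B\in\mathcal B_i\}.$$
These sets are Borel. We say that $E$ is **credible at** $t$ if $t\in C^r(E)$ for every $r$.

**Remark 1.** Let $f$ be a type morphism from $\mathcal T$ to $\mathcal T'$, let $E'$ be an announcement in $\mathcal T'$, and put $E:=f^{-1}(E')$. The definition of the update gives $f_*(\mu^{E_j})=(f_*\mu)^{E'_j}$. Hence $f$ is also a type morphism between the updated structures, and $C^r(E)=f^{-1}(C^r(E'))$ for every $r$. In particular, $h^E=U^D\circ h$ if $E=h^{-1}(D)$.

**Definition 4.** An **updating map** for an announcement $E$ is a pair of measurable maps $u_i:(T_i,\Sigma_{T_i})\to(T_i,\mathcal G_i)$ such that
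$$\beta_i(u_i(t))(G|B)=\frac{\beta_i(t)\big(\{(s,t')\in S\times E_j:(s,u_j(t'))\in G\}\,\big|\,B\big)}{\beta_i(t)(S\times E_j|B)}\tag{5.1}$$
for all $t\in T_i$, $B\in\mathcal B_i$ and $G\in\Sigma_S\otimes\mathcal G_j$ for which the denominator is positive. The structure is **closed under updating** if every announcement has an updating map.

Here $u_i(t)$ is the type that $t$ becomes on hearing the announcement. Equation (5.1) is Bayes' rule, applied by a player who understands that her co-player's type changes too. Nothing is required when the announcement has probability zero. The definition involves only the type sets and belief maps of $\mathcal T$.

**Lemma 4.** *If $u$ is an updating map for $E$, and $E$ is credible at $t$, then $h(u(t))=h^E(t)$.*

*Proof.* We show that $h(u(t))^r=h^E(t)^r$ for all $t\in C^r(E)$. This is trivial for $r=0$. Suppose it holds for $r$, and let $t\in C_i^{r+1}(E)$. Then (5.1) applies to every $B\in\mathcal B_i$. By (4.2), the $(r+1)$-th order belief of $u(t)$ is therefore the image of $\beta_i^E(t)$ under $t'\mapsto h(u(t'))^r$. This map agrees with $t'\mapsto h^E(t')^r$ on $C_j^r(E)$, and $\beta_i^E(t)$ is concentrated on $S\times C_j^r(E)$. The claim follows for $r+1$. ∎

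## 6 Main results

**Theorem 1.** *Let $\mathcal T$ be a complete Souslin type structure.*

*(i) For every $n\ge1$ and every $\nu\in\Delta(H)$, there is an announcement $E$ of order $n+3$ with the following property. For $\nu$-almost every hierarchy $y$, there is a type $t$ at which $E$ is credible and such that*
$$h(t)^n=y^n\qquad\text{and}\qquad h^E(t)=y.$$

*(ii) $\mathcal T$ is terminal if and only if it is closed under updating. Moreover, it is terminal as soon as every announcement of order $4$ has an updating map.*

With a discrete measure $\nu$, part (i) applies to any given hierarchy, and to any countable set of hierarchies at once.

**Corollary 1.** *Up to isomorphism, $\mathcal T^{\mathrm c}$ is the only non-redundant Souslin type structure that is complete and closed under updating.*

Call $\mathcal B_i$ **tree-like** if any two of its members are nested or disjoint. This holds when $S$ is the set of strategy profiles of a game with perfect recall and no chance moves, and $\mathcal B_i$ corresponds to the information sets of player $i$. It also holds when $\mathcal B_i=\{S\}$.

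**Theorem 2.** *Suppose that $S$ is finite and that $\mathcal B_1,\mathcal B_2$ are tree-like. Every complete Souslin type structure $\mathcal T$ has an announcement $E$ of order $4$ such that $\mathcal T^E$ is terminal. In fact, every hierarchy equals $h^E(t)$ for a type $t$ at which $E$ is credible.*

Both theorems rest on the following result, proved in Appendix A. It says that announcements in a complete Souslin structure can reproduce announcements in another structure.

**Proposition 1.** *Let $\mathcal T$ be a complete Souslin type structure. Let $\mathcal X=(X_i,\gamma_i)_{i=1,2}$ be any Souslin type structure, with hierarchy map $\chi$. Fix $n\ge1$, $\nu\in\Delta(X)$ and a Borel map $e:X\to[0,1]$. There are a Borel set $X^*\subseteq X$ with $\nu(X^*)=1$, and types $t_x\in T_i$ for $x\in X_i^*$, such that:*

*(i) $h(t_x)^n=\chi(x)^n$ for all $x\in X^*$;*

*(ii) for every Borel set $V\subseteq[0,1]$, there is an announcement $E$ of order $n+3$ in $\mathcal T$ with the following property. If $x\in X^*$ and the announcement $F:=e^{-1}(V)$ in $\mathcal X$ is credible at $x$, then $E$ is credible at $t_x$ and $h^E(t_x)=\chi^F(x)$.*

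*Proof of Theorem 1.* (i) Apply Proposition 1 with $\mathcal X=\mathcal T^{\mathrm c}$, a constant map $e$, and $V=[0,1]$. The announcement $F=H$ is credible everywhere and changes no belief. So $\chi^F=\chi$ is the identity.

(ii) Suppose that every announcement of order $4$ has an updating map, and let $y\in H$. Part (i), with $n=1$ and $\nu=\delta_y$, gives an announcement $E$ of order $4$ that is credible at a type $t$ with $h^E(t)=y$. If $u$ is an updating map for $E$, then $h(u(t))=y$ by Lemma 4. So $\mathcal T$ is terminal.

Conversely, let $\mathcal T$ be terminal and let $E$ be any announcement. For each $t\in T_i$ choose $u_i(t)\in T_i$ with $h(u_i(t))=h^E(t)$. Since $h^E$ is Borel, (4.2) shows that $u_i$ has the required measurability. Since $h$ and $h^E$ are type morphisms into $\mathcal T^{\mathrm c}$,
$$h_*\beta_i(u_i(t))=\beta_i^{\mathrm c}(h^E(t))=(h\circ u)_*\beta_i^E(t).$$
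By (4.2), this implies (5.1). ∎

*Proof of Corollary 1.* The canonical structure is non-redundant, Souslin, complete and terminal, so it is closed under updating. For any structure with the listed properties, $h$ is a bijective type morphism onto $\mathcal T^{\mathrm c}$. Its inverse is Borel by Fact 1. ∎

Theorem 2 is proved in Appendix B. We close with three comments.

First, the argument characterizes terminality among *all* Souslin structures. Call $\mathcal T$ **weakly complete** if every CPS defined on the $\sigma$-algebra $\Sigma_S\otimes\mathcal G_j$ is the restriction of some $\beta_i(t)$. By (4.2), such CPSs correspond one-to-one to CPSs on $S\times h(T_j)$. For a Souslin structure, weak completeness is thus equivalent to (4.1). Terminal structures satisfy (4.1), and the proofs use nothing more about completeness. Hence *a Souslin type structure is terminal if and only if it is weakly complete and closed under updating.*

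Second, Theorem 2 bears on the phenomenon found by Friedenberg and Keisler (2021). A complete Souslin structure for a finite game may lack the hierarchies that an epistemic characterization requires. Under the hypotheses of Theorem 2, all of them are present after one announcement about fourth-order beliefs. No type has to be added, and the announcement does not depend on the payoffs.

Finally, the next result, proved in Appendix C, shows the role of the hypotheses. When $\mathcal B_1=\mathcal B_2=\{S\}$ and $s\in S$, let $O_s$ consist of the two hierarchies $o_1,o_2$ with $\beta_i^{\mathrm c}(o_i)=\delta_{(s,o_j)}$. They express common belief in $s$.

**Proposition 2.** *Let $\mathcal B_1=\mathcal B_2=\{S\}$. For $S=\{0,1\}$, there exist continuous, non-redundant type structures of each of the following kinds:*

*(i) complete, finitely terminal and closed under updating, with coanalytic type sets, but not terminal;*

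*(ii) Souslin, finitely terminal and closed under updating, but not terminal;*

*(iii) complete, with Polish type sets, and such that $h^E(E)\cap O_1=\emptyset$ for every announcement $E$ with $\inf_{t\in E}P(t,E)>0$.*

*For $S=\{0,1\}^{\mathbb N}$:*

*(iv) there is a complete Souslin type structure $\mathcal T$ such that $\mathcal T^E$ is not terminal for any announcement $E$.*

By parts (i) and (ii), Theorem 1.(ii) fails if "Souslin" is replaced by "coanalytic," or "complete" by "finitely terminal." By part (iii), the probability of the announcement cannot in general be bounded away from zero. By part (iv), "almost every" cannot be replaced by "every" in Theorem 1.(i), and finiteness cannot simply be dropped from Theorem 2. We do not settle whether Theorem 2 extends to countably infinite $S$.

## Appendix A. Proof of Proposition 1

If every conditioning event of both players is a singleton, then each $H_i^r$ is a singleton, by induction on $r$. In this case take $E=T$ and arbitrary types $t_x$.

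Otherwise some player, say player 1, has a conditioning event containing distinct points $s,s'$. Take a finite discrete measure $\rho$ on $S$ that is positive on $\{s'\}$ and on every member of $\mathcal B_1$. For $\theta>0$, the conditionals of $\rho+\theta\delta_s$ form a CPS, and different values of $\theta$ give different CPSs. So $H_1^1$ is uncountable. Put $A:=h(T)$.

### Step 1: Markers

We first find two hierarchies in $A$ that can be recognized from their second-order beliefs.

Fix $c\in A_2$. Consider the countably many probability measures $P^k(c,\cdot)$ and $\int P^k(\chi(x),\cdot)\,\nu(dx)$, for $k\ge0$. Since $H_1^1$ is uncountable, there are distinct $m,m'\in H_1^1$ such that
$$N:=\{y\in H_1:y^1\in\{m,m'\}\}$$
is null for all of them. The Borel set
$$Y:=\{x\in X:P^k(\chi(x),N)=0\text{ for all }k\ge0\}$$
has $\nu(Y)=1$, and $P(x,Y)=1$ for $x\in Y$. By Remark 1 we may replace $\mathcal X$ with the Souslin substructure $Y$. So assume that no type of player 1 in $\mathcal X$ has first-order belief $m$ or $m'$.

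For $q\in H_i^1$ and $z\in H_j$, let $[q,z]\in H_i$ be the hierarchy whose canonical belief given $B$ is $q(\cdot|B)\otimes\delta_z$. Fix any $q\in H_2^1$ and put
$$a_1:=[m,c],\qquad a':=[m',c],\qquad a_2:=[q,a'].$$
These hierarchies belong to $A$ by (4.1). Define
$$M:=\{y\in H_1:y^1=m\}\ \cup\ \big\{y\in H_2:P(y,\{z\in H_1:z^1=m'\})=1\big\}.$$
Membership in $M$ is a Borel condition on the first two orders. For every $k\ge0$,
$$P^k(c,M)\le P^k(c,N)+P^{k+1}(c,N)=0.$$
Under $P$, the hierarchy $a_1$ moves to $c$, while $a_2$ moves to $a'\notin M$ and then to $c$. Therefore
$$a_i\in M\qquad\text{and}\qquad P^k(a_i,M)=0\ \text{ for all }k\ge1.\tag{A.1}$$

### Step 2: Hierarchies indexed by trees

Choose pairwise disjoint, non-degenerate closed intervals $I_\sigma\subset(0,1)$, for $\sigma\in\mathrm{Seq}$, and affine bijections $p_\sigma:[0,1]\to I_\sigma$. Let $\Lambda$ be the disjoint union of $\mathrm{Seq}$ and $\{0,\dots,n\}$. Its elements are **labels**, and those in $\{0,\dots,n\}$ are **counters**.

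For $\tau\in\mathrm{Tr}$, $x\in X$ and a label $\lambda\neq0$, define a probability $\pi_{\tau,x}(\lambda,\cdot)$ on $\Lambda$ as follows:

- a counter $r\ge1$ moves to $r-1$;
- a sequence $\sigma\notin\tau$ moves to the counter $n$;
- a sequence $\sigma\in\tau$ moves to the counter $n$ with probability $p_\sigma(e(x))$, and to its extension $\sigma^\frown k$ with probability $(1-p_\sigma(e(x)))2^{-k-1}$, for each $k\in\mathbb N$.

Consider an auxiliary structure with type sets
$$W_i:=H_i\ \sqcup\ \big(\mathrm{Tr}\times(\Lambda\setminus\{0\})\times X_i\big).$$
For $x\in X_i$, let the symbol $(\tau,0,x)$ stand for $a_i\in H_i$. Types in $H_i$ keep their canonical beliefs. Given $B\in\mathcal B_i$, a type $(\tau,\lambda,x)$ with $\lambda\ne0$ draws $(s,x')$ from $\gamma_i(x)(\cdot|B)$ and, independently, $\lambda'$ from $\pi_{\tau,x}(\lambda,\cdot)$. Its belief is the law of $(s,(\tau,\lambda',x'))$. This array is a CPS, since the law of $\lambda'$ does not depend on $B$. The belief maps are Borel.

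Let $g:W\to H$ be the hierarchy map of this structure. It is Borel, it is the identity on $H$, and for $\lambda\ne0$ it satisfies
$$\beta_i^{\mathrm c}(g(\tau,\lambda,x))=\sum_{\lambda'\in\Lambda}\pi_{\tau,x}(\lambda,\lambda')\;g(\tau,\lambda',\cdot)_*\gamma_i(x).\tag{A.2}$$

We claim that, for $r\le n$,
$$g(\tau,\lambda,x)^r=\chi(x)^r\quad\text{if $\lambda$ is a sequence or a counter}\ \ge r.\tag{A.3}$$
This is trivial for $r=0$. Suppose it holds for some $r<n$, and let $\lambda$ be a sequence or a counter $\ge r+1$. Every $\lambda'$ with positive weight in (A.2) is a sequence or a counter $\ge r$. So each of the CPSs averaged in (A.2) has the same marginal on $S\times H_j^r$ as $\chi_*\gamma_i(x)$. This proves (A.3) for $r+1$.

Next, $g(\tau,\lambda,x)\notin M$ whenever $\lambda\ne0$. For player 1, the first-order belief is $\chi(x)^1\ne m$, by (A.3). For player 2, each hierarchy $g(\tau,\lambda',x')$ of the co-player has first-order belief $m$ or $\chi(x')^1$, and neither equals $m'$.

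Together with (A.1), this shows that the Markov chain on $W$ started at $(\tau,\lambda,x)$ almost surely lies in $g^{-1}(M)$ at the step when its label reaches $0$, and at no other step. Define
$$\varphi(y):=P^{n+1}(y,M),\qquad y\in H.$$
This is a Borel function of $y^{n+3}$. From a counter, the label reaches $0$ in at most $n$ steps. From a sequence, it reaches $0$ at step $n+1$ exactly when its first move is to the counter $n$. Hence
$$\varphi(g(\tau,\lambda,x))=\begin{cases}0&\text{if $\lambda$ is a counter},\\ 1&\text{if }\lambda\in\mathrm{Seq}\setminus\tau,\\ p_\lambda(e(x))&\text{if }\lambda\in\tau.\end{cases}\tag{A.4}$$
In the last case, the value of $\varphi$ reveals both $\lambda$ and $e(x)$.

### Step 3: An ill-founded tree

Let
$$\mathcal A:=\{\tau\in\mathrm{Tr}:\ g(\tau,\emptyset,x)\in A\text{ for $\nu$-almost every }x\}.$$
By Fact 1, the set $\{(\tau,x):g(\tau,\emptyset,x)\in A\}$ is Souslin. After embedding $X$ in a Polish space, Fact 2 shows that $\mathcal A$ is analytic.

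Let $\tau$ be well-founded. Call a label $\lambda$ *good* if $g(\tau,\lambda,x)\in A$ for all $x\in X$. The counter $0$ is good, because $a_1,a_2\in A$. By (A.2) and (4.1), any other label is good if all labels to which it can move are good. So all counters are good, and so are all sequences outside $\tau$. A sequence that is not good must therefore belong to $\tau$ and have a one-step extension that is not good. Repeating this argument would produce a branch of $\tau$. Thus every label is good, and $\tau\in\mathcal A$.

The analytic set $\mathcal A$ contains all well-founded trees. By Fact 3, it also contains a tree that has a branch. Fix such a tree $\tau$ and a branch $b$, and write
$$g_k(x):=g(\tau,b|k,x),\qquad k\ge0.$$
Choose a Borel set $X^*$ of $\nu$-measure one on which $g_0$ takes values in $A$. For $x\in X^*$, choose $t_x$ with $h(t_x)=g_0(x)$. Part (i) follows from (A.3).

### Step 4: Announcing the branch

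Given $V$, put $F:=e^{-1}(V)$ and
$$D:=\Big\{y\in H:\ \varphi(y)\in\bigcup_{k\ge0}p_{b|k}(V)\Big\},\qquad E:=h^{-1}(D).$$
These are announcements of order $n+3$ in $\mathcal T^{\mathrm c}$ and $\mathcal T$, respectively. By (A.4),
$$g(\tau,\lambda,x)\in D\iff \lambda\text{ is an initial segment of $b$ and }x\in F.\tag{A.5}$$
The only initial segment of $b$ to which $b|k$ can move is $b|(k+1)$. Let $w_k(x)>0$ be the probability of this move. By (A.2) and (A.5), for $x\in X_i$, $B\in\mathcal B_i$ and Borel $G\subseteq S\times H_j$,
$$\beta_i^{\mathrm c}(g_k(x))\big(G\cap(S\times D_j)\,\big|\,B\big)=w_k(x)\,\gamma_i(x)\big(\{(s,x')\in S\times F_j:(s,g_{k+1}(x'))\in G\}\,\big|\,B\big).$$
Suppose that $x$ gives positive probability to $S\times F_j$ at every $B$. Then $g_k(x)$ gives positive probability to $S\times D_j$ at every $B$, and the factor $w_k(x)$ cancels upon conditioning:
$$\beta_i^{\mathrm c}(g_k(x))^{D_j}=(g_{k+1})_*\gamma_i^F(x).\tag{A.6}$$

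We now show, by induction on $r$ and for all $k$ simultaneously, that
$$x\in C^r(F)\quad\Longrightarrow\quad g_k(x)\in C^r(D)\ \text{ and }\ U^D(g_k(x))^r=\chi^F(x)^r .$$
For $r=0$ this follows from (A.5). Let $x\in C_i^{r+1}(F)$. Then $g_k(x)\in D$, equation (A.6) applies, and $\gamma_i^F(x)$ is concentrated on $S\times C_j^r(F)$. By the induction hypothesis for $k+1$, the CPS in (A.6) is concentrated on $S\times C_j^r(D)$. So $g_k(x)\in C^{r+1}(D)$. By the same hypothesis, the image of this CPS under $z\mapsto U^D(z)^r$ is the image of $\gamma_i^F(x)$ under $x'\mapsto\chi^F(x')^r$. Thus the posterior beliefs of order $r+1$ agree, which completes the induction.

Consequently, if $F$ is credible at $x\in X^*$, then $D$ is credible at $g_0(x)=h(t_x)$ and $U^D(g_0(x))=\chi^F(x)$. Part (ii) follows from Remark 1. ∎

## Appendix B. Proof of Theorem 2

We construct a structure $\mathcal X$ in which a single announcement produces every hierarchy, even if a null set of initial types is unavailable. Proposition 1 then transfers this announcement to $\mathcal T$. Since $S$ is finite, each $H_i$ is compact.

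### Step 1: A factorization of beliefs

Call $q,q'\in H_i^1$ equivalent if $q(\cdot|B)$ and $q'(\cdot|B)$ have the same support for every $B\in\mathcal B_i$. There are finitely many equivalence classes. Let $Q_i$ be a set of representatives, and regard $Q_1,Q_2$ as disjoint. For $q\in Q_i$, let $H(q)$ be the non-empty Borel set of $y\in H_i$ such that $y^1$ is equivalent to $q$.

We claim that, for $y\in H(q)$ and $s\in S$, there are $f_y(s)\in(0,1]$ and $\kappa_y(s,\cdot)\in\Delta(H_j)$, both Borel in $y$, such that
$$\beta_i^{\mathrm c}(y)(\{s\}\times G|B)=\frac{q(s|B)\,f_y(s)\,\kappa_y(s,G)}{\sum_{s'\in S}q(s'|B)\,f_y(s')}\tag{B.1}$$
for all $B\in\mathcal B_i$ and all Borel $G\subseteq H_j$.

The events $B$ with $q(s|B)>0$ all contain $s$, so they are nested. If there are none, set $f_y(s):=1$ and let $\kappa_y(s,\cdot)$ be a fixed measure. Otherwise let $B_s$ be the largest. Let $\kappa_y(s,\cdot)$ be the conditional law of the co-player's hierarchy given $s$ under $\beta_i^{\mathrm c}(y)(\cdot|B_s)$, and set
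$$f_y(s):=\varepsilon_q\,\frac{y^1(s|B_s)}{q(s|B_s)},$$
where $\varepsilon_q$ is the least positive value of $q(s'|B)$ over all $s'$ and $B$.

Fix $B$, and let $s,s'$ be in the support of $q(\cdot|B)$. Then $B\subseteq B_s$ and $q(B|B_s)>0$. The chain rule gives $q(s'|B_s)>0$, so $B_s\subseteq B_{s'}$. By symmetry, $B_s$ is the same event $B^*$ for all $s$ in this support. Both $q(B|B^*)$ and $y^1(B|B^*)$ are positive. Hence $q(\cdot|B)$ and $\beta_i^{\mathrm c}(y)(\cdot|B)$ are obtained from the corresponding measures at $B^*$ by conditioning on $B$. It follows that, on the support, $y^1(s|B)/q(s|B)$ is proportional to $f_y(s)$ and the conditional law given $s$ is $\kappa_y(s,\cdot)$. Off the support, both sides of (B.1) vanish. This proves the claim.

### Step 2: The structure $\mathcal X$

The types of $\mathcal X$ are the finite strings
$$x=(q_0,v_0;\ s_1,q_1,v_1;\ \dots;\ s_k,q_k,v_k),\qquad k\ge0,$$
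where $s_l\in S$, $v_l\in[0,1]$, and the $q_l$ alternate between $Q_1$ and $Q_2$, starting in either. We call $k$ the depth of $x$, and call the strings of depth $0$ roots.

The string $x$ is a type of player $i$ if $q_k\in Q_i$. Given $B\in\mathcal B_i$, it draws independently $s$ from $q_k(\cdot|B)$, $q'$ uniformly from $Q_j$, and $v$ uniformly from $[0,1]$. Its belief is the law of $(s,\,x^\frown(s,q',v))$. This defines a structure with Polish type sets.

Let $\nu$ be the uniform distribution on the roots, and let $e:X\to[0,1]$ be a Borel injection. By the Lusin–Souslin theorem (Kechris 1995, Corollary 15.2), $e$ maps Borel sets to Borel sets. So every announcement in $\mathcal X$ has the form $e^{-1}(V)$ with $V$ Borel. Let $X^*$ be given by Proposition 1 with $n=1$.

### Step 3: The announcement

We define recursively Borel sets $F^k$ of strings of depth $k$, and a Borel map $\xi$ on them, with $\xi(x)\in H(q_k)$ for $x\in F^k$.

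Let $F^0$ be the set of roots in $X^*$. For each $q$, the roots $(q,v)$ in $F^0$ form an uncountable Borel set. Let $\xi$ be a Borel map of this set *onto* $H(q)$.

Let $x\in F^k$ be a type of player $i$, and put $y:=\xi(x)$. For $s\in S$ and $q'\in Q_j$, set
$$\ell(x,s,q'):=f_y(s)\,\kappa_y(s,H(q'))\in[0,1].$$
Put $x^\frown(s,q',v)$ in $F^{k+1}$ if and only if $v<\ell(x,s,q')$. When $\ell(x,s,q')>0$, define $\xi$ on these strings, with values in $H(q')$, so that it has law $\kappa_y(s,\cdot\,|H(q'))$ if $v$ is uniform on $[0,\ell(x,s,q'))$. This can be done in a jointly Borel way, because every probability kernel into a standard Borel space is the law of a jointly measurable function of its parameter and a uniform random variable (Kallenberg 2002, Lemma 3.22).

Let $F:=\bigcup_kF^k$. For $x\in F_i$ with $y=\xi(x)\in H(q)$, summing over $q'$ gives
$$\gamma_i(x)\big(\{s\}\times\{x'\in F_j:\xi(x')\in G\}\,\big|\,B\big)=\frac{q(s|B)\,f_y(s)\,\kappa_y(s,G)}{|Q_j|}.$$
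Thus every type in $F$ gives positive probability to $F$ at every conditioning event, and $F$ is credible at each of its elements. By (B.1),
$$\xi_*\gamma_i^F(x)=\beta_i^{\mathrm c}(\xi(x)),\qquad x\in F_i.$$
So $\xi$ is a type morphism from the substructure $F$ of $\mathcal X^F$ into $\mathcal T^{\mathrm c}$. Hence $\chi^F=\xi$ on $F$.

Apply Proposition 1.(ii) with $V=e(F)$ to obtain an announcement $E$ of order $4$ in $\mathcal T$. Every $y\in H$ equals $\xi(x)$ for some $x\in F^0\subseteq X^*$. Then $E$ is credible at $t_x$, and $h^E(t_x)=y$. ∎

## Appendix C. Proof of Proposition 2

Beliefs are now ordinary probabilities, and $H$ is compact. All four examples are substructures $L$ of $\mathcal T^{\mathrm c}$. Their hierarchy map is the inclusion, and they are continuous and non-redundant. We use three observations.

(a) Suppose that $R\subsetneq H$ is universally measurable and
$$y\in R\iff P(y,R)>0.\tag{C.1}$$
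Then $L:=H\setminus R$ satisfies $y\in L\iff P(y,L)=1$. So $L$ is a substructure, and it is complete.

(b) Suppose that $K\subseteq H$ is universally measurable and $P(y,K)>0$ for all $y\in K$. Then the set
$$R(K):=\{y:P^k(y,K)>0\text{ for some }k\ge0\}$$
satisfies (C.1). Indeed, $P(y,R(K))>0$ means that $P^k(y,K)>0$ for some $k\ge1$, and this includes the case $y\in K$.

(c) Every announcement $E$ in a substructure $L$ is the trace of an announcement $D$ in $\mathcal T^{\mathrm c}$. By Remark 1, $h^E=U^D$ on $L$. If $U^D(L)\subseteq L$, the restriction of $U^D$ to $L$ is an updating map for $E$.

**Part (ii).** Let $L^0:=\bigcup_k\{y:P^k(y,O_0)=1\}$. This is a Borel substructure, and it is disjoint from $O_1$.

An updated belief is absolutely continuous with respect to the original one. So $U^D$ fixes both elements of $O_0$, and, by induction on $k$, $P^k(y,O_0)=1$ implies $P^k(U^D(y),O_0)=1$. By (c), $L^0$ is closed under updating.

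Let $d_0$ send each hierarchy to the element of $O_0$ of the same player. Define Borel maps $d_r:H\to H$ by $\beta^{\mathrm c}(d_{r+1}(y))=(d_r)_*\beta^{\mathrm c}(y)$. By induction, $d_r(y)^r=y^r$ and $P^r(d_r(y),O_0)=1$. So $L^0$ is finitely terminal.

**Part (i).** For $y\in H$, let $\mathbb P_y$ be the law of the chain $(s_k,y_k)_{k\ge1}$ in which $y_0=y$ and $(s_{k+1},y_{k+1})$ is drawn from $\beta^{\mathrm c}(y_k)$. Call a probability measure $\mathbb Q$ on the same path space a *witness* for $y$ if:

- for every $k$, its marginal on the first $k$ steps is absolutely continuous with respect to that of $\mathbb P_y$;
- $\mathbb Q$-almost surely, $s_k=1$ for infinitely many $k$.

Absolute continuity is a Borel relation between measures (Kechris 1995, 17.39). So being a witness is a Borel relation, and the set $R$ of hierarchies that have a witness is analytic. It contains $O_1$ and is disjoint from $O_0$.

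We verify (C.1). Let $\mathbb Q$ be a witness for $y$, with density $\delta_k$ on the first $k$ steps. Disintegrate $\mathbb Q$ with respect to the first step $(s_1,y_1)$. For $\mathbb Q$-almost every first step, the law of the next $k-1$ steps has density $\delta_k/\delta_1$ with respect to $\mathbb P_{y_1}$, for every $k$. The condition on the states is also inherited almost surely. So $y_1\in R$ with $\mathbb Q$-probability one, and absolute continuity gives $P(y,R)>0$.

Conversely, let $P(y,R)>0$. By the Jankov–von Neumann theorem (Kechris 1995, Theorem 18.1), witnesses $\mathbb Q_z$ for $z\in R$ can be selected in a universally measurable way. Draw $(s_1,y_1)$ from $\beta^{\mathrm c}(y)$ conditioned on $S\times R$, and continue according to $\mathbb Q_{y_1}$. The resulting law is a witness for $y$.

By (a), $L:=H\setminus R$ is a complete structure with coanalytic type sets. It is not terminal. It contains $O_0$, and hence $L^0$ by induction, so it is finitely terminal.

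It remains to show that $U^D(L)\subseteq L$ for every announcement $D$. Put $u:=U^D$, and suppose that $u(y)$ has a witness $\mathbb Q$, with densities $\delta_k$. Let $\mathbb P_y^D$ be the law of the chain started at $y$ and driven by the updated beliefs. Its finite-dimensional marginals are absolutely continuous with respect to those of $\mathbb P_y$.

Since $u$ is a type morphism from the updated structure to $\mathcal T^{\mathrm c}$, the conditional law of $(s_{k+1},u(y_{k+1}))$ given the first $k$ steps is $\beta^{\mathrm c}(u(y_k))$ under $\mathbb P_y^D$. It follows that
$$\delta_k(s_1,u(y_1),\dots,s_k,u(y_k)),\qquad k\ge1,$$
is a non-negative $\mathbb P_y^D$-martingale with mean one. By Kolmogorov's extension theorem, these functions are the densities, on the first $k$ steps and with respect to $\mathbb P_y^D$, of a probability measure $\mathbb Q'$. The sequence $(s_k)$ has the same finite-dimensional laws under $\mathbb Q'$ as under $\mathbb Q$. So $\mathbb Q'$ is a witness for $y$. Thus $u(y)\in R$ implies $y\in R$, and $L$ is closed under updating by (c).

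**Part (iii).** We remove all hierarchies that can reach common $p$-belief in state $1$ (cf. Monderer and Samet 1989). For rational $p\in(0,1]$, put
$$K_p^0:=H,\qquad K_p^{r+1}:=\{y:\beta^{\mathrm c}(y)(\{1\}\times K_p^r)\ge p\},\qquad K_p:=\bigcap_rK_p^r .$$
The sets $K_p^r$ are closed and decreasing in $r$, so $P(y,K_p)\ge p$ on $K_p$. Let $K:=\bigcup_pK_p$.

Each map $y\mapsto P^k(y,K_p)$ is upper semicontinuous. Hence $R(K)$ is a countable union of closed sets. It is disjoint from $O_0$. By (a) and (b), $L:=H\setminus R(K)$ is a complete structure with Polish type sets.

Let $E$ be an announcement in $L$ with $P(t,E)\ge p$ for all $t\in E$, where $p>0$ is rational. Put $J:=\{t\in E:h^E(t)\in O_1\}$. For $t\in J$, the updated belief gives probability one to $\{1\}\times J$. So $\beta^{\mathrm c}(t)(\{1\}\times J)\ge p$. By induction, $J\subseteq K_p^r$ for every $r$. Since $L\cap K_p=\emptyset$, the set $J$ is empty.

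**Part (iv).** We use the states themselves as codes for announcements. There is a coanalytic set $Z\subseteq S$ and an enumeration $(D_s)_{s\in Z}$ of the Borel subsets of $H$ such that both
$$\{(s,y):s\in Z,\ y\in D_s\}\qquad\text{and}\qquad\{(s,y):s\in Z,\ y\notin D_s\}$$
are coanalytic (Kechris 1995, Theorem 35.5). For $s\in Z$, let
$$K_s:=\{y:U^{D_s}(y)\in O_s\}.$$
Then $K_s=\bigcap_rK_s^r$, where $K_s^0:=H$, and $y\in K_s^{r+1}$ means that the update of $\beta^{\mathrm c}(y)$ on $D_s$ gives probability one to $\{s\}\times K_s^r$. Explicitly, one of the following must hold:

- $P(y,D_s)>0$ and $\beta^{\mathrm c}(y)\big((\{s\}\times K_s^r)\cup(S\times(H\setminus D_s))\big)=1$;
- $P(y,H\setminus D_s)=1$ and $\beta^{\mathrm c}(y)(\{s\}\times K_s^r)=1$.

By Fact 2, applied to complements, the conditions that a section of a coanalytic set has positive measure, or measure one, are coanalytic. By induction on $r$, the set $\{(s,y):s\in Z,\ y\in K_s\}$ is therefore coanalytic.

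If $y\in K_s$, then $\beta^{\mathrm c}(y)(\{s\}\times K_s)>0$. In particular, $s$ is an atom of $y^1$. The Borel relation "$s$ is an atom of $y^1$" has countable sections for fixed $y$. By the Lusin–Novikov theorem (Kechris 1995, Theorem 18.10), it is a countable union of graphs of Borel functions of $y$ with Borel domains. Hence $K:=\bigcup_{s\in Z}K_s$ is coanalytic. By Fact 2, so is $R(K)$.

We have $P(y,K)>0$ on $K$. Moreover, $R(K)\ne H$: the hierarchies expressing common belief that both players have a given atomless first-order belief do not belong to $R(K)$. By (a) and (b), $L:=H\setminus R(K)$ is a complete Souslin structure.

Every announcement $E$ in $L$ equals $D_s\cap L$ for some $s\in Z$. Since $L\cap K_s=\emptyset$, observation (c) shows that no type has a posterior hierarchy in $O_s$. So the updated structure is not terminal. ∎
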